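# Lipschitzian Error Bounds and Analytic Paths of Solutions for Analytic Equations on Hyperbolicity Cones and Analytically Reducible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The zeros of a real-analytic mapping form an analytic manifold wherever a Lipschitzian error bound holds. Under a constrained error bound, the solution set may have corners, cusps and pinch points, and we ask whether analytic continuation still works on it. We show that it does if the constraint set is a hyperbolicity cone, an analytically cone reducible convex set, or a product of such sets. Let $X$ be a connected, relatively open set of solutions, at each of which the constrained error bound holds. Then every continuous path in $X$ is a uniform limit of analytic paths in $X$ with the same end points. Hence, analytic functions obey the identity theorem on $X$, and if $X$ is semialgebraic of dimension $d$, it is the image of $\mathbb R^d$ under a Nash mapping. If $X$ contains one interior point of the constraint set, then all its points are noncritical solutions of the unconstrained equation. No constraint qualification other than the error bound is used. Examples show that the path theorem fails for $C^\infty$ mappings, for general convex semialgebraic constraint sets, and for discs in place of paths.

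**KEYWORDS** Lipschitzian error bound; Constrained equation; Noncritical solution; Analytic path; Identity theorem; Hyperbolicity cone; Cone reducibility

**AMS CLASSIFICATION** 49J53; 90C31; 32B20; 14P10

## 1. Introduction

Consider the constrained equation

$$F(u)=0,\qquad u\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$, and $\Omega\subset\mathbb R^n$ is closed. Let $M$ be its solution set. Following Fischer, Izmailov and Jelitte [1], we say that $\|F\|$ provides a *local $\Omega$-error bound* at $u^*\in M$ if, for some $c>0$,

$$\operatorname{dist}[u,M]\le c\,\|F(u)\|\qquad\text{for all }u\in\Omega\text{ near }u^*. \tag{2}$$

For $\Omega=\mathbb R^n$ and smooth $F$, this holds exactly when $u^*$ is *noncritical*, i.e., $F^{-1}(0)$ is Clarke regular at $u^*$ with tangent cone $\ker F'(u^*)$, see [2] and [1, Theorem 3.2]. The solution set is then a manifold near $u^*$ [3]. If $F$ is analytic, a connected, relatively open set of noncritical solutions is therefore rigid: its points are joined by analytic paths, and an analytic relation valid on a small piece of it is valid throughout.

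Proposition 3.8 of [1] compares the constrained error bound with the unconstrained one under regularity and transversality assumptions. This comparison leads to our question: *does the constrained error bound alone still force this rigidity?* The set $M$ need not be a manifold. For instance, $u_2+u_3=u_1^2$ on $\mathbb R\times\mathbb R^2_+$ satisfies (2), and its solution set consists of two cusps that meet in one point. Analytic continuation has to pass through such points.

The closest earlier results we know are local. Behling, Fischer, Haeser, Ramos and Schönefeld [4] showed that, under (2), $M$ is the intersection of $\Omega$ with a differentiable manifold. For convex $\Omega$ and $F\in C^2$, a standard argument shows that $M$ is prox-regular. Lewis, Nicolae and Tian [5] proved that nearby points of prox-regular or amenable sets are joined by almost straight $C^1$ paths. Andreani, Haeser, Mito and Ramírez [6] obtained a local facial reduction for reducible cones under a constant rank condition, which we do not assume. Neither the manifold description nor prox-regularity yields analytic continuation (Example 4.4).

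We answer the question affirmatively for analytic $F$ when $\Omega$ is a hyperbolicity cone, an analytically cone reducible convex set, or a product of such sets. This covers polyhedra, second-order cones and semidefinite cones. No matrix representation of a hyperbolicity cone is used; according to the preprint [7], one need not exist. Our paths are analytic and global, although, unlike in [5], their velocity is not controlled.

Two ideas come from other areas. Crossing between the regular pieces of a set along analytic arcs, and then smoothing the resulting path, is the scheme of Fernando [8], see also Kurdyka [9]. Repeated rescaling is familiar from the perturbation theory of real-rooted polynomials [10–12]. Our contribution is to show that an error bound produces the crossing arcs, and permits the smoothing.

Section 2 introduces a class of sets that contains the constraint sets above and is inherited by solution sets under (2). Section 3 constructs analytic paths in such sets. Section 4 contains the results on (1) and the counterexamples, and Section 5 applies them to conic and complementarity systems.

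## 2. Admissible Sets and Some of Their Calculus Rules

Analytic means real-analytic, and an *arc* is an analytic mapping defined near $0\in\mathbb R$. We write $f\asymp g$ if each of the two functions is bounded by a constant multiple of the other. The tangent cone is $T_A(x)$, the metric projection is $P_A$, and $A_s:=\{y\mid (s,y)\in A\}$ for $A\subset\mathbb R\times\mathbb R^k$. Sets converge in the Painlevé–Kuratowski sense.

*Definable* means globally subanalytic, i.e., definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the following facts, see [13–15] for the first three and [16] for the last.

- **(D1)** A definable set $A$ is locally path connected and has finitely many connected components, all definable. It has a dense, relatively open, definable subset whose components are analytic manifolds. Every point of $\operatorname{cl}A$ equals $\gamma(0)$ for an arc with $\gamma(s)\in A$ for small $s>0$. Definable families of nonempty sets have definable selections.
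- **(D2)** A bounded definable function on $(0,\delta)$ is, near $0$, a convergent power series in $s^{1/q}$ for some $q\in\mathbb N$.
- **(D3)** For definable $A\subset\mathbb R\times\mathbb R^k$, we have $(\operatorname{cl}A)_s=\operatorname{cl}(A_s)$ for all but finitely many $s$. A definable subset of $\mathbb R^2$ with finite vertical fibres has only finitely many infinite horizontal fibres.
- **(D4)** Let $\varphi$ be bounded, definable and analytic on $(0,\delta)\times W$, with $W\subset\mathbb R^d$ open. Then there is $q\in\mathbb N$ such that $(t,b)\mapsto\varphi(t^q,b)$, $t>0$, extends analytically to a neighborhood of $(0,b_0)$ for every $b_0$ in a dense open subset of $W$.

We begin with the analytic version of a notion from [17].

**Definition 2.1.** A nonempty closed convex set $K\subset\mathbb R^m$ is *(analytically cone) reducible* if, for every $z\in K$, there are a pointed closed convex cone $C\subset\mathbb R^k$ and an analytic mapping $\Xi$, with $\Xi(z)=0$ and $\Xi'(z)$ surjective, such that $K=\Xi^{-1}(C)$ near $z$.

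Polyhedra, second-order cones, semidefinite cones and products of reducible sets are reducible. Since $T_K(z)=\Xi'(z)^{-1}(C)$, the kernel of $\Xi'(z)$ is the lineality space of $T_K(z)$.

**Lemma 2.2.** *In Definition 2.1, the cone $C$ is itself reducible. Near $z$, the set $K$ is definable, and $\operatorname{dist}[\cdot,K]\asymp\operatorname{dist}[\Xi(\cdot),C]$.*

*Proof.* Complete $\Xi$ to analytic coordinates in which $K$ becomes $\mathbb R^{m-k}\times C$. This gives the comparison of distances. For $v\in C$ near $0$, let $\Theta$ be a reducing mapping for $K$ at $(0,v)$ in these coordinates. The kernel of $\Theta'(0,v)$ contains $\mathbb R^{m-k}\times\{0\}$, so $\Theta(0,\cdot)$ is a submersion, and it reduces $C$ at $v$. Scaling covers all $v\in C$.

Next, pointed reducible cones $C\subset\mathbb R^k$ are definable, by induction on $k$. Indeed, for $0\ne v\in C$, the cone $T_C(v)$ contains a line, so the reduced cone at $v$ lies in a space of smaller dimension. Thus, $C$ is definable near each point of the unit sphere, and compactness and homogeneity complete the induction. Hence, $K$ is definable near $z$. □

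Let $P(x,t)$ be a monic polynomial in $t$ whose coefficients are analytic in $x$, and whose roots are real for all $x$. We call $P$ *real-rooted*, and denote its largest root by $\lambda_P(x)$. Three classical results will be used.

- The ordered roots of $P$ are locally Lipschitz continuous (Bronshtein [18], see also [12]).
- If $x$ is scalar, the roots can be labeled locally as analytic functions (Rellich [10], see also [11]).
- If $P$ is a homogeneous polynomial in $(x,t)$, then $\lambda_P$ is sublinear (Gårding [19]).

A *hyperbolicity cone* is a set $\{z\mid\lambda_P(z)\le0\}$, where $P(z,t)=p(z+te)$ is real-rooted, and $p$ is a homogeneous polynomial with $p(e)=1$.

**Definition 2.3.** A *residual* is a function, defined on an open set, of the form

$$f(x)=\operatorname{dist}[G(x),K]+\max\{0,\lambda_P(x)\},$$

with $G$ analytic, $K$ reducible and $P$ real-rooted. Either summand may be absent.

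Composing a residual with an analytic mapping gives a residual. A sum of two residuals is $\asymp$ to a residual, formed with the product of the sets and the product of the polynomials. The next lemma contains all we need from their special form.

**Lemma 2.4.** *Let $f$ be a residual with $f(0)=0$.*

*(a) Near $0$, the function $f$ is definable and Lipschitz continuous. The directional derivative $f'(0;\cdot)$ exists and is sublinear.*

*(b) Write $x=(s,y)\in\mathbb R\times\mathbb R^k$, and suppose that $f(s,0)=o(|s|)$. Then there is a residual $f^1$ on a neighborhood of $\{0\}\times\mathbb R^k$ such that*

$$f^1(s,y)\asymp s^{-2}f(s,s^2y)\qquad(s\neq0).$$

*Proof.* The roots of $P(0,\cdot)$ are nonpositive. By Weierstrass preparation, we can discard the negative ones without changing $f$ near $0$. So let $P=t^l+\sum_{i=1}^l a_i(x)t^{l-i}$ with $a_i(0)=0$.

(a) Definability and Lipschitz continuity follow from Lemma 2.2 and Bronshtein's theorem. The latter also gives $a_i(x)=O(\|x\|^i)$. Hence, $\varepsilon^{-l}P(\varepsilon x,\varepsilon t)$ converges, as $\varepsilon\searrow0$, to a homogeneous real-rooted polynomial. Its largest root is $\lambda_P'(0;x)$, and it is sublinear by Gårding's theorem. The other summand of $f$ is a finite convex function of a smooth mapping, so its directional derivative is sublinear as well.

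(b) By Lemma 2.2, we may assume that $G(0)=0$ and that $K$ is a pointed cone. The hypothesis gives $\pm\partial_sG(0)\in K$, so $\partial_sG(0)=0$. Therefore, $G^1(s,y):=s^{-2}G(s,s^2y)$ is analytic.

Label the roots of $P((s,0),\cdot)$ as analytic functions $\mu_i(s)$. They vanish at $0$, and $\mu_i(s)\le o(|s|)$ for both signs of $s$. Thus, $\mu_i(s)=O(s^2)$. By Lipschitz continuity, all roots at $(s,s^2y)$ are $O(s^2)$, locally uniformly in $y$. Consequently, the functions $s^{-2i}a_i(s,s^2y)$ are analytic. They are the coefficients of a real-rooted polynomial $P^1$ whose roots are those at $(s,s^2y)$ divided by $s^2$. The residual formed from $G^1$, $K$ and $P^1$ is as required. □

We call a set $S$ *$L$-weakly convex in* a ball $U$ if

$$\operatorname{dist}[(1-\tau)x+\tau x',S]\le L\tau(1-\tau)\|x-x'\|^2\qquad\forall x,x'\in S\cap U,\ \tau\in[0,1]. \tag{3}$$

This is one of the standard ways to express prox-regularity [20].

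**Definition 2.5.** A set $S\subset\mathbb R^n$ is *admissible at* $\bar x\in S$ if it is closed near $\bar x$, it satisfies (3) for some $L>0$ in a ball around $\bar x$, and $\operatorname{dist}[\cdot,S]\asymp f$ near $\bar x$ for some residual $f$. It is *admissible* if it is admissible at each of its points.

Admissibility at $\bar x$ persists at nearby points of $S$, and it implies that $S$ is definable near $\bar x$.

**Proposition 2.6.**

*(a) Reducible sets, hyperbolicity cones and finite products of admissible sets are admissible.*

*(b) Let $G$ be analytic, let $K$ be closed and admissible, and put $S:=G^{-1}(K)$. If, for some $c>0$,*

$$\operatorname{dist}[x,S]\le c\operatorname{dist}[G(x),K]\qquad\text{for all }x\text{ near }\bar x\in S, \tag{4}$$

*then $S$ is admissible at $\bar x$.*

*(c) If $F$ is analytic, $\Omega$ is closed and admissible, and (2) holds, then $M$ is admissible at $u^*$.*

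*Proof.* (a) Convex sets satisfy (3). For a hyperbolicity cone $K$, we have $z+\max\{0,\lambda_P(z)\}e\in K$. Since $\lambda_P$ is Lipschitz continuous, $\operatorname{dist}[\cdot,K]\asymp\max\{0,\lambda_P\}$ follows. The other assertions follow from Definition 2.3 and the comment after it.

(b) The reverse of (4) holds with some constant because $G$ is locally Lipschitz continuous. Hence, $\operatorname{dist}[\cdot,S]$ is $\asymp$ to a residual. Moreover, $G((1-\tau)x+\tau x')$ differs from $(1-\tau)G(x)+\tau G(x')$ by $O(\tau(1-\tau)\|x-x'\|^2)$. So (3) for $K$ and (4) give (3) for $S$.

(c) By [1, Theorem 2.7], (2) implies (4) for $G(u):=(F(u),u)$ and $K:=\{0\}\times\Omega$. □

We conclude the section with two elementary consequences of (3).

**Lemma 2.7.** *Let $Y_s\subset\mathbb R^k$, for small $|s|$, be closed sets that are $L$-weakly convex in an open ball $U$ around $0\in Y_0$. Suppose that $\operatorname{dist}[y,Y_s]\to0$ as $s\to0$ for every $y\in Y_0\cap U$.*

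*(a) The projection $P_{Y_0}$ is single-valued and continuous near $0$.*

*(b) Let $\|h\|=1$ and $\pm h\in T_{Y_0}(0)$, and put $H_b:=\{y\mid h^\top y=b\}$. Then, for $(s,y)$ near $(0,0)$ and $b=h^\top y$,*

$$\operatorname{dist}[y,Y_s\cap H_b]\le19\operatorname{dist}[y,Y_s].$$

*Proof.* (a) Suppose that a point near $0$ has two projections $p\ne p'$ at distance $\delta$. Applying (3) to their midpoint gives

$$\delta\le\delta-\frac{\|p-p'\|^2}{8\delta}+\frac L4\|p-p'\|^2,$$

so $\delta\ge1/(2L)$. This is impossible near $0$. Continuity follows from uniqueness.

(b) Choose $z\in Y_0$ with $r:=\|z\|>0$ and $h^\top z\ge r/2$, so small that $32Lr\le1$ and $U$ has radius greater than $2r$. For small $s$, pick $z_s\in Y_s$ with $\|z_s-z\|\le r/16$.

Let $x\in Y_s$ satisfy $\|x\|\le r/16$ and $0<\Delta:=b-h^\top x\le r/4$. Then $h^\top(z_s-x)\ge r/4$ and $\|z_s-x\|\le2r$. Hence, $x+\tau(z_s-x)\in H_b$ for some $\tau\in(0,4\Delta/r]$. This point is within $8\Delta$ of $x$ and, by (3), within $16Lr\Delta\le\Delta/2$ of some $x'\in Y_s$. Thus,

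$$\|x'-x\|\le9|\Delta|,\qquad|b-h^\top x'|\le|\Delta|/2.$$

For $\Delta<0$, the same follows by using $-h$. Start with a projection $x$ of $y$ onto $Y_s$, so that $|\Delta|\le\operatorname{dist}[y,Y_s]$, and iterate. For $(s,y)$ near $(0,0)$, the iterates stay in the required region, and converge to a point of $Y_s\cap H_b$ within $18|\Delta|$ of $x$. □

## 3. Analytic Paths in Admissible Sets

We first study sets that depend on a scalar parameter.

**Definition 3.1.** Let $f(s,y)$ be a residual with $f(0,\bar y)=0$, and let $Y_s$ be the zero set of $f(s,\cdot)$ in a small closed ball around $\bar y\in\mathbb R^k$. We say that $f$ defines an *admissible family at* $\bar y$ if there are $c,L>0$ and a smaller open ball $U$ around $\bar y$ such that, for all small $|s|$, the set $Y_s$ is $L$-weakly convex in $U$, and

$$\operatorname{dist}[y,Y_s]\le c\,f(s,y)\qquad\forall y\in U. \tag{5}$$

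By (5) and the continuity of $f$, Lemma 2.7 applies to admissible families.

**Lemma 3.2.**

*(a) Let $f$ define an admissible family at $0$, with $f(s,0)=o(|s|)$, and let $f^1$ be as in Lemma 2.4. Then, as $s\to0$, the sets $s^{-2}Y_s$ converge to the nonempty convex set $Y_0^1:=\{y\in\mathbb R^k\mid f^1(0,y)=0\}$. Moreover, $f^1$ defines an admissible family at each point of $Y_0^1$.*

*(b) Let $\gamma$ be an arc in a set $S$ that is admissible at $\gamma(0)$, and let $j\ge1$. Then the sets $s^{-2j}(S-\gamma(s))$ have one and the same limit as $s\searrow0$ and as $s\nearrow0$. Near each point of this limit, they are the fibres of an admissible family.*

*Proof.* (a) For bounded $y$ and small $s\ne0$, (5) gives $\operatorname{dist}[y,s^{-2}Y_s]\le c'f^1(s,y)$. So the projections of $y$ onto $s^{-2}Y_s$ stay bounded, and they converge to $y$ if $y\in Y_0^1$. By continuity of $f^1$, every cluster point of the sets $s^{-2}Y_s$ belongs to $Y_0^1$. This proves convergence, nonemptiness, and (5) for $f^1$ at $s=0$. On bounded sets, $s^{-2}Y_s$ satisfies (3) with the constant $Ls^2$. Hence, the limit is convex.

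(b) If $g$ is a residual for $S$, then $f(s,y):=g(\gamma(s)+y)$ defines an admissible family with $f(s,0)=0$. Apply (a) $j$ times. □

The next lemma is an implicit function theorem without a rank assumption. The arc it provides is feasible for both signs of the parameter.

**Lemma 3.3.** *Let $f$ define an admissible family at $0$, with $Y_0\cap U$ convex. Let $O\subset\mathbb R\times\mathbb R^k$ be definable, and let $O_s$ be a dense subset of $Y_s\cap U$ for all small $s\ne0$. Then there is an arc $\eta$ with $\eta(s)\in O_s$ for all small $s\ne0$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Whenever $U$ is shrunk, we shrink $O$ accordingly.

*Case 1: $Y_0\cap U$ contains a nondegenerate segment.* Translate its midpoint to $0$, and let $h$ be its direction. By Lemma 2.7 (b), for small $b$, the restriction of $f$ to $\mathbb R\times H_b$ defines an admissible family at $bh$. Its fibre at $s=0$ is convex near $bh$.

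For each $s$, (D3) shows that $\operatorname{cl}(O_s\cap H_b)=\operatorname{cl}(O_s)\cap H_b$ fails for only finitely many $b$. By the second part of (D3), we can fix a small $b$ for which it fails for only finitely many $s$. The induction hypothesis now applies in $H_b\cong\mathbb R^{k-1}$.

*Case 2: $Y_0\cap U=\{0\}$.* From (5), we obtain

$$f'(0;(0,w))\ge\|w\|/c\qquad\forall w\in\mathbb R^k, \tag{6}$$

and also $\operatorname{dist}[0,Y_s]=O(|s|)$. The latter yields vectors $v_\pm$ with

$$f'(0;(1,v_+))=f'(0;-(1,v_-))=0.$$

Sublinearity gives $f'(0;(0,v_+-v_-))=0$, so $v_+=v_-=:v$ by (6). Hence, $f(s,sv)=o(|s|)$.

Apply Lemma 3.2 (a) to $f(s,sv+y)$. The sets $s^{-2}(Y_s-sv)$ converge to a nonempty convex set. If this set contains a nondegenerate segment, Case 1 gives an arc $\eta^1$ for the sets $s^{-2}(O_s-sv)$, and we take $\eta(s):=sv+s^2\eta^1(s)$. Otherwise, it is a single point. We translate this point to $0$, and repeat Case 2 for the new family.

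Suppose that the process never stops. Then there are polynomials $\eta_j$, with $\eta_j(0)=0$ and $\eta_{j+1}-\eta_j=O(s^{2j+1})$, such that

$$s^{-2j}\bigl(Y_s-\eta_j(s)\bigr)\to\{0\}\quad\text{as }s\to0,\qquad j=1,2,\dots \tag{7}$$

Choose a definable selection $y(s)\in O_s$ with $\|y(s)\|\le\operatorname{dist}[0,Y_s]+|s|$. We claim that $y(s)-\eta_j(s)=o(s^{2j})$ for every $j$.

By (7), there are $y_j(s)\in Y_s$ with $y_j(s)-\eta_j(s)=o(s^{2j})$. If the claim fails, then $\rho:=\|y(s)-y_j(s)\|\ge\varepsilon s^{2j}$ for some $\varepsilon>0$ along a sequence $s\to0$. Note that $\rho\to0$. Consider the point of the segment $[y_j(s),y(s)]$ at distance $\varepsilon s^{2j}$ from $y_j(s)$. By (3), it is within $L\varepsilon s^{2j}\rho=o(s^{2j})$ of $Y_s$. So the sets in (7) have a cluster point of norm $\varepsilon$, a contradiction.

The claim shows that the Puiseux series of $y$ for $s>0$ and for $s<0$ both equal the formal power series $\lim_j\eta_j$. By (D2), this series converges, and its sum is the desired arc. □

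We now show that analytic arcs cross any division of an admissible set into two adjacent pieces.

**Lemma 3.4.** *Let $S\subset\mathbb R^n$ be admissible at $\bar x$. Let $O_-,O_+$ be disjoint, definable, relatively open subsets of $S$ whose union is dense in $S$ near $\bar x$, and suppose that*

$$\bar x\in B:=\operatorname{cl}O_-\cap\operatorname{cl}O_+.$$

*Then there is an arc $\gamma$, with $\gamma(0)$ arbitrarily close to $\bar x$, such that*

$$\gamma(s)\in O_-\ \text{ for small }s<0,\qquad\gamma(s)\in O_+\ \text{ for small }s>0. \tag{8}$$

*Proof.* Closeness of $\gamma(0)$ is achieved by intersecting $O_\pm$ with a small open ball. We use induction on $n$; for $n=0$, the hypotheses cannot hold.

*Case 1: $\bar x$ is not isolated in $B$.* By (D1), $B$ contains a smooth curve through a point $z$ near $\bar x$, with a unit tangent $h$ at $z$. Thus, $\pm h\in T_S(z)$. Each hyperplane $H_b$ with $b$ near $h^\top z$ meets the curve at a point $z_b$ near $z$. Lemma 2.7 (b), applied to the constant family $S$, shows that $S\cap H_b$ is admissible at $z_b$ as a subset of $H_b$. By (D3), we can choose $b$ with $\operatorname{cl}(O_\pm\cap H_b)=\operatorname{cl}(O_\pm)\cap H_b$. The induction hypothesis applies in $H_b$.

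*Case 2: $\bar x=0$ is isolated in $B$.* Put $A_\pm:=(\operatorname{cl}O_\pm)\setminus\{0\}$. Since $O_\pm$ are open and disjoint, neither contains $0$. Hence, both definable sets $A_\pm$ contain points of every small norm $r>0$.

Take any $x_\pm\in A_\pm$ of norm $r$. By Lemma 2.7 (a), the projection of the segment $[x_-,x_+]$ onto $S$ is a continuous path near $0$. It runs in $\operatorname{cl}O_-\cup\operatorname{cl}O_+$ and meets both sets, so it passes through $0$. By (3), some point of the segment therefore has norm at most $Lr^2$. The midpoint has the smallest norm on the segment, so

$$\|x_-+x_+\|\le2Lr^2. \tag{9}$$

Choose $x_+(r)$ definably. Then $x_+(r)/r$ converges to a unit vector $h$. By (9), $x/\|x\|\to-h$ as $x\to0$ in $A_-$. A second application of (9) gives $x/\|x\|\to h$ as $x\to0$ in $A_+$.

Use orthonormal coordinates $(s,y)$ with $s=h^\top x$. Near $0$, we have $A_\pm=S\cap\{\pm s>0\}$ and $S_0=\{0\}$. Lemma 2.7 (b) for the constant family $S$ gives

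$$\operatorname{dist}[y,S_s]\le19\operatorname{dist}[(s,y),S].$$

So the fibres $S_s$ form an admissible family. By (D3), $(O_-\cup O_+)_s$ is dense in $S_s$ near $0$ for all small $s\ne0$. Lemma 3.3 provides $\eta$, and $\gamma(s):=(s,\eta(s))$ satisfies (8). □

The projection onto $S$ need not be differentiable at $\gamma(0)$. The next lemma shows that it becomes analytic along a suitable arc, for perturbations that vanish to high order.

**Lemma 3.5.** *Let $\gamma$ be an arc in $S$ satisfying (8), where $S$ is admissible at $\gamma(0)$. Let $O_\pm$ be definable, relatively open subsets of $S$, not necessarily distinct, that are connected analytic manifolds. Then $\dim O_-=\dim O_+$. Moreover, there are $N\ge1$ and an arc $\tilde\gamma$ satisfying (8) and $\tilde\gamma(0)=\gamma(0)$, such that*

$$(s,w)\mapsto P_S\bigl(\tilde\gamma(s)+s^Nw\bigr)\quad\text{is analytic near }(0,0)\in\mathbb R\times\mathbb R^n. \tag{10}$$

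*Proof.* For $s\ne0$, let $T_s$ be the tangent space of $S$ at $\gamma(s)$. By (D2), $T_s$ has limits $V_\pm$ as $s\to\pm0$. For each small $s\ne0$, there is $\rho(s)\in(0,1)$ such that the part of $S-\gamma(s)$ in the cylinder

$$\{b+z\mid b\in T_s,\ z\in T_s^\perp,\ \|b\|,\|z\|<\rho(s)\}$$

lies in the corresponding set $O_\pm-\gamma(s)$, and is a $C^1$ graph over the base of the cylinder with slope at most $|s|$. We can choose $\rho$ definably. Then $\rho(s)\ge|s|^{2j-1}$ for some $j\ge1$ and all small $s\ne0$.

Put $Y_s:=s^{-2j}(S-\gamma(s))$. In a cylinder of radius $1/|s|$, this set is a graph over $T_s$ through $0$ with slope at most $|s|$. Hence, $Y_s\to V_\pm$ as $s\to\pm0$. Lemma 3.2 (b) gives $V_-=V_+=:V$, so the dimensions agree.

For small $s\ne0$, the part of $Y_s$ in the unit cylinder over $V$ is therefore the graph of a $1$-Lipschitz mapping $b\mapsto\varphi(s,b)\in V^\perp$. The mapping $\varphi$ is definable, it is analytic for $s\ne0$ by the implicit function theorem, and it tends uniformly to $\varphi(0,\cdot):=0$ as $s\to0$.

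Fix $b\in V$ with $\|b\|<1$, and restrict the residual from Lemma 3.2 (b) to the points $(s,b+z)$ with $z\in V^\perp$. For small $s$ and $z$,

$$\|z-\varphi(s,b)\|\le2\operatorname{dist}[b+z,Y_s],$$

where $Y_0:=V$. So the restriction defines an admissible family with the fibres $\{\varphi(s,b)\}$. By Lemma 3.3, $\varphi(\cdot,b)$ is analytic at $0$.

Apply (D4) on both sides of $s=0$. There are $q$ and $b_0$ such that, for small $t>0$,

$$\varphi(\pm t^q,b)=\sum_i a_i^\pm(b)\,t^i,$$

with right-hand sides that are analytic near $(0,b_0)$. Since each $\varphi(\cdot,b)$ is analytic at $0$, we have $a_i^\pm=0$ unless $q$ divides $i$, and $a^-_{qi}=(-1)^ia^+_{qi}$. Thus, $\varphi(s,b)=\sum_ia^+_{qi}(b)s^i$ is jointly analytic near $(0,b_0)$.

Put $N:=2j$ and $\tilde\gamma(s):=\gamma(s)+s^N(b_0+\varphi(s,b_0))$. This arc satisfies (8). Let $\Pi(s,w)$ be the projection of $b_0+\varphi(s,b_0)+w$ onto $Y_s$. For small $(s,w)$, it has the form $b+\varphi(s,b)$ with $b$ near $b_0$. The first-order optimality condition for $b$ is an analytic equation whose Jacobian with respect to $b$ is the identity at $s=0$. So $\Pi$ is analytic near $(0,0)$. The mapping in (10) equals $\gamma(s)+s^N\Pi(s,w)$. □

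**Theorem 3.6.** *Let $X\subset\mathbb R^n$ be nonempty, connected and admissible.*

*(a) Every continuous path $\sigma:[0,1]\to X$ is a uniform limit of analytic paths in $X$ that agree with $\sigma$ at any prescribed finite set of parameters. In particular, any two points of $X$ are joined by an analytic path in $X$.*

*(b) Some dense, relatively open subset of $X$ is an analytic manifold of a single dimension.*

*Proof.* We call an arc *smoothable* if it satisfies (10) with $S=X$ for some $N$.

*Step 1: linking regular pieces.* Let $W\subset X$ be connected, definable and relatively open. Let $R\subset W$ be a dense subset as in (D1). Call two components of $R$ adjacent if a smoothable arc in $W$ passes from one to the other as in (8).

The resulting finite graph is connected. Otherwise, divide the components into two nonempty groups without an edge between them, with unions $O_-$ and $O_+$. The closures of these unions cover the connected set $W$, so they meet in $W$. Lemma 3.4 gives an arc in $W$ from a component in one group to a component in the other, and Lemma 3.5 replaces it by a smoothable one. This is a contradiction.

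By Lemma 3.5, all components of $R$ have the same dimension. The sets $W$ cover $X$, and overlapping sets have the same dimension, so (b) follows.

*Step 2: a continuous path with smoothable singular passages.* Fix $\varepsilon>0$. Choose $0=t_0<\dots<t_l=1$, including the prescribed parameters, and sets $W_i$ as in Step 1, of diameter less than $\varepsilon$, with $\sigma([t_{i-1},t_i])\subset W_i$. Let $R_i\subset W_i$ be the corresponding dense subsets, and put $R_0:=R_1$, $R_{l+1}:=R_l$.

By (D1), an arc starting at $\sigma(t_i)$ enters $R_i\cap R_{i+1}$. After replacing $s$ by $s^2$, it lies in one component of this set for all small $s\ne0$. By Lemma 3.5, we may take it to be smoothable.

By Step 1, these arcs can be linked within $W_i$ by finitely many short smoothable arcs and by continuous paths in components of $R_i$. We obtain a continuous path $\gamma$ in $X$, with $\gamma(t_i)=\sigma(t_i)$ and $\|\gamma-\sigma\|_\infty\le\varepsilon$, and a finite set $E\supset\{t_0,\dots,t_l\}$ such that:

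- near each $e\in E$, the mapping $s\mapsto\gamma(e+s)$ agrees with a smoothable arc;
- for $t\notin E$, the set $X$ is an analytic manifold near $\gamma(t)$.

*Step 3: smoothing.* Since (10) persists when $N$ is increased, one $N$ serves all $e\in E$. Put $q(t):=\prod_{e\in E}(t-e)^N$. Let $p$ be a polynomial path with the same derivatives of orders $0,\dots,N-1$ as $\gamma$ at each $e\in E$. Then $v:=(\gamma-p)/q$ is continuous on $[0,1]$, and analytic near $E$. Take polynomials $v_k\to v$ uniformly, and define

$$\gamma_k:=P_X(p+qv_k)=P_X\bigl(\gamma+q\cdot(v_k-v)\bigr).$$

On a fixed neighborhood of $e\in E$ in $[0,1]$, the argument of $P_X$ is $\gamma(t)+(t-e)^Nw_k(t)$, where $w_k$ is analytic and tends to $0$ uniformly. By (10), $\gamma_k$ is analytic there for large $k$. On the remaining compact set of parameters, $\gamma$ stays in an open set on which $P_X$ is analytic. So, for large $k$, does the polynomial path $p+qv_k$.

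Hence, $\gamma_k$ is an analytic path in $X$ for large $k$. It agrees with $\gamma$ on $E$, and converges to $\gamma$ uniformly. Finally, $X$ is path connected by (D1), which gives the last assertion of (a). □

## 4. Solution Sets of Analytic Systems of Constrained Equations

The solutions of (1) at which (2) holds form a relatively open subset of $M$. The following theorem applies, in particular, to each of its connected components. A *Nash mapping* is an analytic semialgebraic mapping.

**Theorem 4.1.** *Let $F$ be analytic, and let $\Omega$ be closed and admissible, for example, a finite product of hyperbolicity cones and reducible convex sets. Let $X\ne\varnothing$ be a connected, relatively open subset of $M$, and suppose that $\|F\|$ provides a local $\Omega$-error bound at each point of $X$. Then:*

*(a) The conclusions of Theorem 3.6 hold for $X$.*

*(b) If a function is analytic near $X$ and vanishes on a nonempty relatively open subset of $X$, then it vanishes on $X$.*

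*(c) If $X$ is semialgebraic of dimension $d$, then $X=\Gamma(\mathbb R^d)$ for a Nash mapping $\Gamma:\mathbb R^d\to\mathbb R^n$.*

*Proof.* Statement (a) follows from Proposition 2.6. For (b), join a point of the open subset to an arbitrary point of $X$ by an analytic path. Along the path, the function is analytic and vanishes on an interval, so it vanishes identically. For (c), combine (a) with [8, Main Theorem 1.4]: a semialgebraic set of dimension $d$ is a Nash image of $\mathbb R^d$ if and only if it is connected by analytic paths. □

If $F$ is polynomial and the admissible set $\Omega$ is semialgebraic, the components mentioned before the theorem are semialgebraic by quantifier elimination. Each of them, corners and cusps included, can then be parametrized analytically by unconstrained variables.

We return to the comparison of constrained and unconstrained error bounds. The first part of the next proof follows the singular value argument in [3].

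**Lemma 4.2.** *Let $F$ be analytic, let $\Omega$ be closed, and let (2) hold. If $u^*$ is a limit of points $u^k\in M\cap\operatorname{int}\Omega$, then $u^*$ is a noncritical solution of $F(u)=0$.*

*Proof.* For large $k$, we have $\operatorname{dist}[u,F^{-1}(0)]\le c\|F(u)\|$ near $u^k$, with $c$ independent of $k$. Since $T_{F^{-1}(0)}(u^k)\subset\ker F'(u^k)$, this gives $\|h\|\le c\|F'(u^k)h\|$ for $h\perp\ker F'(u^k)$. So the nonzero singular values of $F'(u^k)$ are at least $1/c$. Therefore, $F'(u^k)$ has rank $r:=\operatorname{rank}F'(u^*)$ for large $k$.

Choose $r$ components of $F$ with independent gradients at $u^*$. In a suitable neighborhood of $u^*$, their zeros form a connected analytic manifold $Z$, which contains all zeros of $F$ there. Fix a large $k$. The tangent space of $Z$ at $u^k$ is $\ker F'(u^k)$. If $u\in Z$ tends to $u^k$, and $p$ is a zero of $F$ nearest to $u$, then

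$$\|u-p\|\le c\|F(u)-F(p)\|=o(\|u-p\|).$$

Thus, $F$ vanishes on $Z$ near $u^k$, and hence on all of $Z$. So $F^{-1}(0)=Z$ near $u^*$, with tangent space $\ker F'(u^*)$. □

**Theorem 4.3.** *In the setting of Theorem 4.1, suppose that $\Omega$ is convex, and that $X$ contains a point of $\operatorname{int}\Omega$. Then $X\cap\operatorname{int}\Omega$ is dense in $X$, and every point of $X$ is a noncritical solution of $F(u)=0$. In particular, the unconstrained error bound holds at every point of $X$.*

*Proof.* Let $\gamma:[0,1]\to X$ be an analytic path from a point of $\operatorname{int}\Omega$ to $u^*\in X$. The set $I:=\{t\mid\gamma(t)\in\operatorname{int}\Omega\}$ is definable and relatively open. So it is a finite union of intervals, and it contains $0$.

Let $t_0<1$ be the right end point of one of these intervals. By (D2), for some $j$ and all small $s<0$, the set $\Omega$ contains the ball of radius $|s|^{2j-1}$ around $\gamma(t_0+s)$. Hence,

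$$s^{-2j}\bigl(\Omega-\gamma(t_0+s)\bigr)\to\mathbb R^n\qquad\text{as }s\nearrow0.$$

By Lemma 3.2 (b), the same holds as $s\searrow0$. These sets are convex, so they contain $0$ in their interior for small $s>0$. Thus, another interval of $I$ begins at $t_0$.

It follows that $[0,1]\setminus I$ is finite, so $u^*$ is a limit of points of $X\cap\operatorname{int}\Omega$. Lemma 4.2 and [1, Theorem 3.2] complete the proof. □

In [1, Proposition 3.8], noncriticality is derived from (2) under much weaker smoothness, but with regularity of $F^{-1}(0)$ and transversality at the point in question. For the data in Theorem 4.3, a single interior solution replaces both assumptions, however far away in $X$ it lies.

Two examples show the limits of these results. The first shows that neither analyticity of $F$ nor admissibility of $\Omega$ can be omitted.

**Example 4.4.** Let $\psi$ be a $C^1$ function that vanishes on $\mathbb R_-$ and is positive elsewhere. Put $\Omega:=\mathbb R\times\mathbb R_+^3$, and

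$$F(u):=\bigl(u_2+u_3+u_4-\psi(u_1),\ (u_1+1)(u_3-u_4)\bigr).$$

The set $M$ is connected. It consists of the half-line $\mathbb R_-\times\{0\}^3$ and a two-dimensional cusp that meets $\operatorname{int}\Omega$.

The bound (2) holds at every solution. For $u_1^*\ne-1$, this follows from Hoffman's bound [21] in the variables $u_2,u_3,u_4$. For $u_1^*=-1$, it follows from $\operatorname{dist}[u,M]\le u_2+u_3+u_4$.

However, $u_2$ vanishes on $M\cap\{u_1<0\}$ but not on $M$. So the identity theorem fails, and $M$ is not connected by analytic paths. Moreover, $(-1,0,0,0)$ is a critical solution, because $F^{-1}(0)$ is a union of two planes near it.

With $\psi(t)=e^{-1/t}$ for $t>0$, the mapping $F$ is $C^\infty$ and $\Omega$ is polyhedral. With $\psi(t)=\max\{t,0\}^{2k}$, use $u_2+\min\{u_1,0\}^{2k}$ as the new second coordinate. Then $F$ becomes polynomial, and $\Omega$ becomes the convex semialgebraic set

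$$\{u\mid u_2\ge\min\{u_1,0\}^{2k},\ u_3\ge0,\ u_4\ge0\},$$

which is cone reducible by mappings of class $C^{2k-1}$. So no finite order of reducibility suffices. □

The second example shows that the approximation in Theorem 3.6 is special to one-dimensional domains.

**Example 4.5.** Consider the second-order cone system

$$\|(x_1^2,x_2^2)\|\le y,\qquad\|(y,\sqrt2\,x_1x_2)\|\le x_1^2+x_2^2.$$

Its solution set $S$ is the graph of $\theta(x):=\sqrt{x_1^4+x_2^4}$. For $y<\theta(x)$, the first inequality is violated by $\theta(x)-y$. For $y>\theta(x)$, the second is violated by at least $(y-\theta(x))/\sqrt2$, because $2x_1^2x_2^2\le\theta(x)^2$. Hence, (4) holds everywhere, and $S$ is admissible.

We claim that $\xi\mapsto(\xi,\theta(\xi))$, on the closed unit disc, is not a uniform limit of analytic mappings into $S$. Suppose that $(x_1,x_2,y)$ is such a mapping with $\|x(\xi)-\xi\|<1$ on the unit circle.

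At any point of the disc, write $x_1=ga$ and $x_2=gb$ with coprime $a,b$ in the factorial ring of complex convergent power series. Since $y^2=x_1^4+x_2^4$, the series $a^4+b^4$ is a square. Its four linear factors are pairwise coprime, so they are squares too.

Fermat's descent, in the form given in [22], shows that $a$ or $b$ is a unit. Otherwise, among pairs of coprime nonunits with four pairwise nonproportional linear combinations that are squares, choose one with the least minimal order of vanishing. After a linear change, the squares are

$$a=p^2,\qquad b=q^2,\qquad p^2-q^2,\qquad p^2-\mu^2q^2,\qquad\mu^2\ne0,1.$$

Then $p\pm q$ and $p\pm\mu q$ are squares. So $(p,q)$ is such a pair with half the order, a contradiction.

Therefore, $[x_1:x_2]$ extends to a continuous mapping of the disc into the real projective line. On the circle, it is homotopic to $\xi\mapsto[\xi_1:\xi_2]$, which is not null-homotopic. This contradiction proves the claim. □

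## 5. Some Applications

### 5.1. Systems over Hyperbolicity Cones

Let $K$ be a hyperbolicity cone, given by $P(z,t)=p(z+te)$ of degree $l$. The *rank* of $z$ is the number of nonzero roots of $P(z,\cdot)$, counted with multiplicity. For the semidefinite cone with $p=\det$, this is the matrix rank. Consider the system

$$H(x)=0,\qquad G(x)\in K, \tag{11}$$

with analytic mappings $H$ and $G$.

**Corollary 5.1.** *Let $X\ne\varnothing$ be a connected, relatively open set of solutions of (11), at each of which (4) holds for the inclusion $(H(x),G(x))\in\{0\}\times K$. Then the points at which $\operatorname{rank}G(x)$ attains its maximum over $X$ are open and dense in $X$. In particular, every local maximizer of the rank on $X$ is a global one. If $X$ contains a point with $G(x)\in\operatorname{int}K$, then such points are dense in $X$.*

*Proof.* By Proposition 2.6 and Theorem 3.6, $X$ is connected by analytic paths, so the identity theorem holds on it. For $z\in K$, all roots of $P(z,\cdot)$ are nonpositive. Hence, $\operatorname{rank}z\ge r$ if and only if the coefficient $a_r(z)$ of $t^{l-r}$ is nonzero. For the maximal rank $r$, the analytic function $a_r\circ G$ is not identically zero on $X$. So it vanishes on no nonempty relatively open subset. Finally, $\operatorname{int}K$ consists of the points of $K$ of rank $l$. □

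### 5.2. Semidefinite Complementarity Systems

Let $\alpha,\beta$ be analytic mappings from $\mathbb R^p$ to the symmetric $m\times m$ matrices. Consider the complementarity system of [1, Section 5.1] for the semidefinite cone,

$$\alpha(x)\succeq0,\qquad\beta(x)\preceq0,\qquad\alpha(x)\beta(x)=0. \tag{12}$$

With slack variables, it takes the form (1), where

$$F(x,A,B):=(\alpha(x)-A,\ \beta(x)-B,\ AB),\qquad\Omega:=\{(x,A,B)\mid A\succeq0,\ B\preceq0\}. \tag{13}$$

A solution is *strictly complementary* if $\operatorname{rank}A+\operatorname{rank}B=m$.

**Corollary 5.2.** *Let $X\ne\varnothing$ be a connected, relatively open set of solutions of (1), (13), at each of which (2) holds. Let $r_A$ and $r_B$ be the maximal ranks of $A$ and $B$ on $X$. Then $r_A+r_B\le m$. If $X$ contains a strictly complementary solution, then such solutions are dense in $X$, and all of them have the ranks $(r_A,r_B)$.*

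*Proof.* Apply Theorem 4.1 (b) to the minors of $A$ and $B$. Each maximal rank is attained on a dense open subset of $X$, so both are attained on a common dense open subset. There, $AB=0$ gives $r_A+r_B\le m$. A solution whose ranks add up to $m$ must therefore have the ranks $(r_A,r_B)$. □

The error bound for the natural residual, studied in [1, Section 5], does not have this consequence. For $m=1$, $\alpha(x)=x_1$ and $\beta(x)=-x_2$, it holds everywhere by [1, Proposition 5.2], while the connected solution set carries both rank pairs $(1,0)$ and $(0,1)$. For analytic data, Corollary 5.2 shows that the constrained error bound for (13) must fail somewhere on every path of solutions between two strictly complementary solutions with different rank pairs.
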